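\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,parskip}

\title{Optimal control on graphs: a Keller--Osserman criterion for forgetting the terminal payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\I}{\mathcal I}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}
\maketitle

\begin{abstract}
For a controlled continuous-time Markov chain on a finite strongly connected graph, with increasing Hamiltonians, the long-term expansion of the value function is known for each fixed terminal payoff. We ask when it is uniform over all terminal payoffs. We show that a Keller--Osserman condition on a stationary problem is sufficient, and that it is necessary if the agent can stand still at finite cost. For costs that are separable across edges, it reduces to one integral test per cut. The proof rests on a two-sided estimate, with optimal constants, for reaching a node before a deadline. If the agent cannot stand still, necessity can fail: on three nodes, the payoff can be forgotten uniformly beyond a positive critical horizon and not before it.
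\end{abstract}

\section{Introduction}

Finite-horizon control problems are often solved with a terminal payoff that is not known precisely, or with a very large penalty standing for a constraint. The usual justification is that the payoff has little influence on decisions taken long before the end. For continuous-time Markov chains on finite graphs, Gu\'eant and Manziuk \cite{gm} proved such a result when the Hamiltonian functions are increasing. With time $t$ to go, the value at node $i$ is $\gamma t+\xi_i+q_\infty+o(1)$, where only the constant $q_\infty$ and the remainder depend on the payoff. Convergence of the value minus its linear part had been obtained for finite action sets by Lembersky \cite{lem}.

In both papers the payoff is fixed. With bounded intensities one should not expect more, since a larger penalty is felt for a longer time. The framework of \cite{gm}, however, allows unbounded intensities at a superlinear cost. It is therefore natural to ask whether one horizon can be long enough for \emph{all} payoffs, and how this depends on the costs and on the graph.

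For a scalar equation $\dot p=-h(p)$, solutions are bounded at positive times independently of their initial value exactly when $\int^\infty dp/h(p)<\infty$. Tests of this type go back to Osgood, and to Keller \cite{kel} and Osserman \cite{oss} for elliptic equations. They also govern coming down from infinity for coalescents \cite{sch}. In control, singular terminal conditions have been studied for particular nonlinearities, for instance in \cite{pop} and, for liquidation with controlled intensity, in \cite{bl}. On infinite graphs, \cite{ted} treats the large-time behavior of a viscous Hamilton--Jacobi equation with power nonlinearities. We know of no criterion for the general systems of \cite{gm}. The difficulty is that different parts of the graph may be the bottleneck at different scales, and that they evolve in parallel.

In this paper we give such a criterion. Let $D(c)$ be the largest oscillation of a vector at which all the Hamiltonians exceed $\gamma$ by at most $c$. We prove that $\int^\infty D(c)c^{-2}dc<\infty$ bounds the relative values at every positive horizon, independently of the payoff. If the agent can stand still at finite cost, the condition is also necessary for such a bound at even one horizon. With increasing Hamiltonians, the bound is equivalent to uniformity of the expansion. No smoothness, separability or regular growth of the costs is assumed. The finiteness of $D(c)$ is a continuous-time form of the boundedness of super-eigenspaces in \cite{gg}; our results concern its growth.

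The main tool compares a dynamic quantity with an integral of a static one, in the spirit of Nash inequalities \cite{cou} and of the spectral profile \cite{gmt,koz}. The upper bound comes from a classical barrier argument. The lower bound is the essential point. It compares the solution with all stationary solutions at once, and shows that parallel evolution gains at most a factor $N-1$ on $N$ nodes. This factor is optimal.

The possibility of standing still is not a technical assumption. Without it, the criterion is no longer necessary, and uniform bounds may appear only after a waiting time. We do not obtain a necessary and sufficient condition in that case.

Section 2 presents the framework. Section 3 studies the stationary problem and introduces the criterion. Section 4 contains the two-sided estimate, and Section 5 our main result on uniform long-term behavior. In Section 6 we make the criterion explicit for separable costs. In Section 7 we construct a problem with a critical horizon.

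\section{Notation and problem description}

We consider a strongly connected directed graph with nodes $\I=\{1,\dots,N\}$, $N\ge2$, and write $\V(i)\subset\I\setminus\{i\}$ for the set of successors of $i$. At node $i$, an agent chooses jump intensities $\lambda\in\R_+^{\V(i)}$ and pays $L(i,\lambda)\in\R\cup\{+\infty\}$ per unit of time. At the horizon the agent receives a payoff $g\in\R^N$, and there is no discount. As in \cite{gm}, we always assume that each function $L(i,\cdot)$ is
\begin{enumerate}[label=(A\arabic*),nosep]
\item finite at some point whose coordinates are all positive;
\item lower semi-continuous;
\item bounded from below;
\item superlinear: $L(i,\lambda)/\|\lambda\|_\infty\to+\infty$ as $\|\lambda\|_\infty\to+\infty$.
\end{enumerate}
The Hamiltonian functions are $H(i,p)=\sup_\lambda\big(\lambda\cdot p-L(i,\lambda)\big)$. Two further assumptions are used only where stated:
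\begin{enumerate}[label=(A\arabic*),start=5,nosep]
\item Standing still: $L(i,0)<+\infty$ for all $i$.
\item Strict monotonicity: each $H(i,\cdot)$ is increasing in each coordinate.
\end{enumerate}

We use the following results of \cite[Sections 3 and 4]{gm}, which hold under (A1)--(A4). Each $H(i,\cdot)$ is finite, convex and non-decreasing, and the supremum is attained. The value function $U^g(t)$ with time $t$ to go is the unique solution of
\[
\dot U_i=H\big(i,(U_j-U_i)_{j\in\V(i)}\big),\qquad U(0)=g .
\]
There exist $\gamma\in\R$ and $\xi\in\R^N$ with $H(i,(\xi_j-\xi_i)_{j\in\V(i)})=\gamma$ for all $i$.

We fix such a pair and set $x(t)=U^g(t)-\gamma t-\xi$. Then
\begin{equation}\label{eq}
\dot x=F(x),\qquad F_i(x)=\max_\lambda\Big(\sum_{j\in\V(i)}\lambda_j(x_j-x_i)-\hat L(i,\lambda)\Big),
\end{equation}
where $\hat L(i,\lambda)=L(i,\lambda)+\gamma-\sum_j\lambda_j(\xi_j-\xi_i)\ge0$ is the \emph{regret}. The map $F$ has convex coordinates, $F(0)=0$, and
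\begin{equation}\label{mono}
x_j-x_i\le y_j-y_i\ \text{ for all } j\quad\Longrightarrow\quad F_i(x)\le F_i(y).
\end{equation}

We write $\osc x=\max_i x_i-\min_i x_i$, and $\one_{\ne k}$ for the indicator vector of $\I\setminus\{k\}$. Our object of study is
\[
\Omega_R(t)=\sup\{\osc x(t):\ x\text{ solves }\eqref{eq},\ \osc x(0)\le R\},\qquad \Omega(t)=\sup_R\Omega_R(t).
\]
Thus $\Omega(t)<\infty$ means that the differences $U^g_j(t)-U^g_i(t)$, which determine the optimal controls, are bounded independently of $g$.

\begin{lemma}[Comparison principle]\label{comp}
Let $J\subset\I$ and let $y,z$ be $C^1$ on $[0,T]$, with $\dot y_i\le F_i(y)$ and $\dot z_i\ge F_i(z)$ for $i\in J$. If $y(0)\le z(0)$, and $y_i\le z_i$ on $[0,T]$ for $i\notin J$, then $y\le z$ on $[0,T]$.
\end{lemma}
\begin{proof}
Let $\varepsilon>0$. A positive maximum of $y_i(t)-z_i(t)-\varepsilon t$ could only be reached with $i\in J$ and $t>0$. There $\dot y_i-\dot z_i\ge\varepsilon$, whereas \eqref{mono} gives $F_i(y)\le F_i(z)$. This is a contradiction, and we let $\varepsilon\to0$.
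\end{proof}

In particular, the flow of \eqref{eq} is non-expansive for $\|\cdot\|_\infty$. Along a solution, $\max_i x_i$ is non-increasing and $\min_i x_i$ is non-decreasing, so $\Omega$ is non-increasing.

Let $Q_0$ be the generator formed by maximizers in \eqref{eq} at $x=0$. Their regret is zero, so for some constant $K$,
\begin{equation}\label{K}
F_i(x)\ge(Q_0x)_i\ge-K\osc x .
\end{equation}

\begin{lemma}\label{contr}
Under (A6) there is $\delta\in(0,1)$ such that every solution of \eqref{eq} satisfies $\osc x(t+1)\le(1-\delta)\osc x(t)$. In particular $x(t)$ converges to a constant vector $q_\infty(g)\one$, and
\[
\tfrac12\osc x(t)\le\|x(t)-q_\infty(g)\one\|_\infty\le\osc x(t).
\]
\end{lemma}
\begin{proof}
Under (A6), maximizers have positive coordinates: if $\lambda_j=0$, lowering $p_j$ would not lower $H(i,p)$. Hence $Q_0$ is irreducible, and the least entry $\delta$ of $e^{Q_0}$ is positive. By \eqref{K} and Lemma \ref{comp},
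$x(t+1)\ge e^{Q_0}x(t)\ge\min_i x_i(t)+\delta\osc x(t)$.
The intervals $[\min_i x_i(t),\max_i x_i(t)]$ are nested, and the claims follow.
\end{proof}

\section{The stationary problem: reaching a node when time has a price}

\begin{proposition}\label{stat}
For $k\in\I$ and $c>0$, the set
\[
\mathcal S_k(c)=\{w\in\R^N:\ w_k=0,\ F_i(-w)\le c\ \text{ for all } i\ne k\}
\]
has a greatest element $w^k(c)\ge0$, and $F_i(-w^k(c))=c$ for $i\ne k$. For $i\ne k$, the function $c\mapsto w^k_i(c)$ is concave, increasing and unbounded, and $w_i^k(c)/c$ is non-increasing.
\end{proposition}
\begin{proof}
By (A1) there are an irreducible generator $Q$ and a constant $C$ with $F(x)\ge Qx-C$. For $w\in\mathcal S_k(c)$ we get $-(Qw)_i\le c+C$ for $i\ne k$. By Dynkin's formula, $w_i$ is at most $c+C$ times the mean hitting time of $k$ from $i$ under $Q$.

The set $\mathcal S_k(c)$ is thus bounded from above. It is closed, contains $0$, and is stable under coordinatewise maximum by \eqref{mono}. It therefore has a greatest element. If the inequality were strict at some $i\neq k$, we could raise $w_i$ slightly and stay in $\mathcal S_k(c)$, again by \eqref{mono}.

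Concavity follows from the convexity of $F$. Unboundedness holds because $R\one_{\ne k}\in\mathcal S_k(c)$ for $c$ large. A non-negative unbounded concave function on $(0,\infty)$ is increasing, and its ratio to $c$ is non-increasing.
\end{proof}

We set $P_k(c)=\max_i w^k_i(c)$ and $D(c)=\max_kP_k(c)$. Then
\begin{equation}\label{D}
D(c)=\max\{\osc x:\ F_i(x)\le c\ \text{ for all } i\}.
\end{equation}
Indeed, if $F(x)\le c$ and $x$ is maximal at $k$, then $x_k\one-x\in\mathcal S_k(c)$. Conversely, $x=-w^k(c)$ is maximal at $k$, so $F_k(x)\le0$.

Let $\kappa_k$ and $\kappa=\min_k\kappa_k$ be the inverse functions of $P_k$ and $D$. They are all defined on $(D(0^+),\infty)$, and $\kappa_k(p)/p$ and $\kappa(p)/p$ are non-decreasing. By Fubini's theorem, for $D(0^+)<p<R\le\infty$,
\begin{equation}\label{fub}
\int_p^R\frac{dq}{\kappa_k(q)}=\int_0^\infty\big(\min(P_k(c),R)-p\big)_+\frac{dc}{c^2}.
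\end{equation}
Our criterion is
\begin{equation}\label{KO}\tag{KO}
\int^\infty\frac{D(c)}{c^2}\,dc<\infty,\qquad\text{or equivalently}\qquad\int^\infty\frac{dp}{\kappa(p)}<\infty .
\end{equation}
It holds if and only if $\int^\infty dp/\kappa_k(p)<\infty$ for every $k$. It can be checked without knowing $(\gamma,\xi)$: using the original Hamiltonians in \eqref{D} shifts $c$ by $\gamma$ and changes $D$ by at most $\osc\xi$.

\begin{remark}
The criterion has a direct meaning in terms of costs. Let $\sigma$ be the hitting time of $k$. Dynkin's formula gives $w_i^k(c)\le\E_i\int_0^\sigma(\hat L+c)\,dt$ for every stationary control with $\E_i\sigma<\infty$. For the maximizers at $-w^k(c)$, it gives $\E_i\sigma<\infty$ and equality. Thus $w^k(c)$ is an analogue of the Ma\~n\'e potential of weak KAM theory.

Let $\Gamma_k(\tau)$ be the maximum over $i$ of the infimal expected regret up to time $\sigma$, among stationary controls with $\E_i\sigma\le\tau$. Then $\Gamma_k(P_k(c)/c)\le P_k(c)\le\Gamma_k(\tau)+c\tau$. For large $p$, the interval $\{\tau:\Gamma_k(\tau)>p\}$ therefore has length between $p/\kappa_k(2p)$ and $p/\kappa_k(p)$. Integrating against $dp/p$, we see that \eqref{KO} is equivalent to
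\[
\int_0^1\log^+\Gamma_k(\tau)\,d\tau<\infty\qquad\text{for all }k .
\]
\end{remark}

\section{The deadline problem: a two-sided estimate}

For $k\in\I$ and $R>0$, let $W=W^{k,R}$ solve
\[
\dot W_i=-F_i(-W)\quad(i\ne k),\qquad W_k=0,\qquad W(0)=R\one_{\ne k}.
\]
This is the Hamilton--Jacobi equation of an agent who minimizes regret, stops upon reaching $k$, and pays $R$ if the deadline comes first. By Lemma \ref{comp}, $0\le W\le R$, so the solution is global. Moreover, it is non-increasing in $t$ and non-decreasing in $R$. We set $W^{k,\infty}=\sup_RW^{k,R}$ and
\[
T_k(p,R)=\inf\{t\ge0:\ \|W^{k,R}(t)\|_\infty\le p\}.
\]

\begin{lemma}\label{barrier}
If $W(t)\le w^k(c)+b\one$ with $b\ge0$, then $W(t+b/c)\le w^k(c)$.
\end{lemma}
\begin{proof}
For $0\le s\le b/c$, let $y(s)=-w^k(c)-(b-cs)\one_{\ne k}$. By \eqref{mono}, $F_i(y)\ge F_i(-w^k(c))=c=\dot y_i$ for $i\neq k$. Lemma \ref{comp} gives $y(s)\le-W(t+s)$.
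\end{proof}

\begin{theorem}\label{two}
Under (A1)--(A4), for $k\in\I$ and $D(0^+)<p<R\le\infty$,
\begin{equation}\label{est}
\frac1{N-1}\int_p^R\frac{dq}{\kappa_k(q)}\ \le\ T_k(p,R)\ \le\ \frac p{\kappa_k(p)}+\int_p^R\frac{dq}{\kappa_k(q)} .
\end{equation}
For every $N\ge2$, neither of the coefficients $1/(N-1)$ and $1$ in front of the integrals can be improved.
\end{theorem}
\begin{proof}
Since $T_k(p,\infty)=\sup_RT_k(p,R)$, we may assume $R<\infty$. We omit the index $k$ in $w$ and $P$.

\emph{Lower bound.} For $c>0$ and $i\ne k$, define
\[
a_c(t)=\max_{j\in\I}\big(w_j(c)-W_j(t)\big),\qquad s_i(t)=F_i(-W(t))=-\dot W_i(t).
\]
The function $a_c$ is locally Lipschitz. Consider a time at which it is differentiable, and a node $i$ achieving the maximum. If $i=k$, then $\dot a_c=0$. If $i\ne k$, then $\dot a_c=s_i$. In that case $W_i-W_j\le w_i(c)-w_j(c)$ for all $j$, so \eqref{mono} gives $s_i\le F_i(-w(c))=c$. Consequently
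\[
\big(a_c(t)-a_c(0)\big)_+\le\int_0^t\sum_{i\ne k}s_i(u)\,\one_{\{0<s_i(u)\le c\}}\,du .
\]
We integrate this inequality against $dc/c^2$. Since $s\int_s^\infty c^{-2}dc=1$ for all $s>0$, each node contributes at most one per unit of time, whatever its speed:
\begin{equation}\label{key}
\int_0^\infty\big(a_c(t)-a_c(0)\big)_+\frac{dc}{c^2}\le(N-1)t .
\end{equation}
Now $a_c(0)=(P(c)-R)_+$. If $\|W(t)\|_\infty\le p$, then $a_c(t)\ge P(c)-p$, and so $a_c(t)-a_c(0)\ge\min(P(c),R)-p$. The lower bound follows from \eqref{key} and \eqref{fub}.

\emph{Upper bound.} Take a subdivision $\kappa_k(R)=c_0>c_1>\dots>c_m=\kappa_k(p)$. By Lemma \ref{barrier}, $W(R/c_0)\le w(c_0)$. As $w(c)/c$ is non-increasing,
\[
w(c_l)\le w(c_{l+1})+\frac{c_l-c_{l+1}}{c_l}P(c_l)\one .
\]
Applying Lemma \ref{barrier} repeatedly, we obtain $W\le w(c_m)\le p$ at time
\[
\frac R{c_0}+\sum_{l=0}^{m-1}P(c_l)\Big(\frac1{c_{l+1}}-\frac1{c_l}\Big).
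\]
When the mesh goes to $0$, this time tends to $\int_{\kappa_k(p)}^\infty\min(P(c),R)\,c^{-2}dc$. By \eqref{fub}, this is the right-hand side of \eqref{est}.

\emph{Optimality.} Let $L(i,\cdot)$ vanish when all intensities equal $1$, and be infinite elsewhere. On the directed cycle, $P(c)=(N-1)c$ and $\|W(t)\|_\infty=Re^{-t}\sum_{l\le N-2}t^l/l!$. As $R\to\infty$, we have $T_k(p,R)\sim\log R$, while the integral is $(N-1)\log(R/p)$. On the complete graph, $P(c)=c$ and $\|W(t)\|_\infty=Re^{-t}$, so $T_k(p,R)$ equals the integral.
\end{proof}

\begin{corollary}\label{dich}
If $\int^\infty dp/\kappa_k(p)<\infty$, then $\|W^{k,\infty}(t)\|_\infty<\infty$ for all $t>0$. Otherwise $\|W^{k,\infty}(t)\|_\infty=\infty$ for all $t>0$.
\end{corollary}
\begin{proof}
Take $R=\infty$ in \eqref{est}. In the first case, the upper bound equals $\int_{\kappa_k(p)}^\infty P_k(c)c^{-2}dc$, which tends to $0$ as $p\to\infty$. In the second, the lower bound is infinite for every $p$.
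\end{proof}

\section{Uniform asymptotic analysis of the finite-horizon problem}

The next lemma links the initial problem, in which the agent is never stopped, to the deadline problem.

\begin{lemma}\label{sand}
Let $x$ solve \eqref{eq}, with $-R\one\le x(0)\le0$ and $x_k(0)=0$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $F_k(x(s))\ge-B$ on $[0,t]$, with $B\ge0$, then $-W^{k,R}(t)-Bt\one\le x(t)\le0$.
\item If $x(0)=-R\one_{\ne k}$, then $x(t)\le-W^{k,R}(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $x\le0$ at all times, and $x_k(s)\ge-Bs$ in case (a). Both claims follow from Lemma~\ref{comp} with $J=\I\setminus\{k\}$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{main}
Assume (A1)--(A4), and consider the following statements:
\begin{enumerate}[label=(\roman*),nosep]
\item \eqref{KO} holds;
\item $\Omega(t)<\infty$ for every $t>0$;
\item $\Omega(t)<\infty$ for some $t>0$;
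\item $\sup_{g\in\R^N}\|U^g(t)-(\max_ig_i)\one\|_\infty<\infty$ for every $t>0$.
\end{enumerate}
Then (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii). Under (A5), the four statements are equivalent.

Under (A6), statement (iii) is equivalent to
\begin{equation}\label{unif}
\lim_{t\to\infty}\ \sup_{g\in\R^N}\big\|U^g(t)-\gamma t\one-\xi-q_\infty(g)\one\big\|_\infty=0,
\end{equation}
and the convergence is then exponential. In particular, under (A5) and (A6), \eqref{unif} holds if and only if \eqref{KO} holds.
\end{theorem}
\begin{proof}
Statement (iv) is equivalent to a bound on $\|x(t)-\max_ix_i(0)\one\|_\infty$ over all solutions of \eqref{eq}. By Lemma \ref{sand}(b), it implies that $W^{k,\infty}(t)$ is finite for all $k$. Corollary \ref{dich} then gives (i).

Assume (i). Then $\kappa(p)/p\to\infty$, because this ratio is non-decreasing and $1/\kappa$ is integrable. Let $\osc x(0)\le R$. Subtracting a constant, we may assume that $\max_ix_i(0)=x_k(0)=0$. By \eqref{K}, Lemma \ref{sand}(a) applies with $B=KR$. Let $t_R=R/\kappa(R/4)$. Lemma \ref{barrier} with $c=\kappa(R/4)$ gives $\|W^{k,R}(t_R)\|_\infty\le R/4$. Therefore, for all large $R$,
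\[
\osc x(t_R)\le\frac R4+KRt_R\le\frac R2 .
\]
We iterate over $R=2^n$. For $m$ large, every solution satisfies $\osc x\le2^m$ after a time at most
\[
\sum_{n>m}\frac{2^n}{\kappa(2^{n-2})}\le8\int_{2^{m-2}}^\infty\frac{dp}{\kappa(p)} .
\]
This tends to $0$ as $m\to\infty$, which proves (ii), and hence (iii).

Under (A5), $F\ge-B$ everywhere for some $B\geq0$. Lemma \ref{sand}(a) and Corollary \ref{dich} show that (i) implies (iv). The solution in Lemma \ref{sand}(b) satisfies $x_k(t)\ge-Bt$, so the two parts of that lemma give
\begin{equation}\label{OW}
\Big|\Omega_R(t)-\max_k\|W^{k,R}(t)\|_\infty\Big|\le Bt .
\end{equation}
Letting $R\to\infty$ and using Corollary \ref{dich}, we see that (iii) implies (i).

The assertions under (A6) follow from Lemma \ref{contr}.
\end{proof}

\begin{remark}
If the Hamiltonian functions are differentiable, the optimal intensities are $\nabla_pH(i,(U^g_j-U^g_i)_j)$, and $\nabla_pH$ is continuous by convexity. Under (A6) and \eqref{KO}, the optimal controls then converge uniformly in $g$ as well.
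\end{remark}

\begin{remark}
Without (A5), (i) does not imply (iv). Take two nodes, both with Hamiltonian $p+p_+^2$, and $x(0)=(0,-R)$. The difference $y=x_1-x_2$ solves $\dot y=-2y-y^2$, so $y(t)\le1/t$. However, $x_1(t)=\log\frac{y(t)+2}{R+2}\to-\infty$ as $R\to\infty$. Statement (i) holds by \eqref{D}, since $D(c)\le\sqrt c$.
\end{remark}

When the criterion fails, the same integral gives the horizon needed to forget a payoff of size $R$.

\begin{corollary}\label{time}
Assume (A1)--(A6), and that \eqref{KO} fails. Fix $\varepsilon>0$ and $p_0>D(0^+)$, and let
\[
t_\varepsilon(R)=\inf\{t:\Omega_R(t)\le\varepsilon\},\qquad I(R)=\max_k\int_{p_0}^R\frac{dq}{\kappa_k(q)} .
\]
Then
\[
\frac1{N-1}\le\liminf_{R\to\infty}\frac{t_\varepsilon(R)}{I(R)}\le\limsup_{R\to\infty}\frac{t_\varepsilon(R)}{I(R)}\le1 .
\]
\end{corollary}
\begin{proof}
We have $I(R)\to\infty$. By Theorem \ref{two} and \eqref{OW}, $\Omega_R(t)\le p_0+Bt$ at a time $t=I(R)+O(1)$. By Lemma \ref{contr}, an additional time $O(\log I(R))$ brings $\Omega_R$ below $\varepsilon$.

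Conversely, suppose that $\Omega_R(t)\le\varepsilon$, and let $p=p_0+\varepsilon+Bt$. By \eqref{OW}, $\|W^{k,R}(t)\|_\infty\le p$ for all $k$. Theorem \ref{two} gives
\[
(N-1)t\ge\int_{p_0}^R\frac{dq}{\kappa_k(q)}-\int_{p_0}^p\frac{dq}{\kappa_k(q)},
\]
which is also trivially true if $p\ge R$. The last integral is $O(\log(2+t))$, because $\kappa_k(q)/q$ is non-decreasing. The result follows.
\end{proof}

\section{Separable costs: a criterion on the cuts of the graph}

In this section we assume that $L(i,\lambda)=\sum_j\ell_{ij}(\lambda_j)$. Then $H(i,p)=\sum_jh_{ij}(p_j)$, where each $h_{ij}$ is finite, convex, non-decreasing and unbounded above. We say that such a function $h$ is \emph{Osgood} if $\int^\infty dp/h(p)<\infty$. For a non-empty proper subset $A$ of $\I$, we set
\[
h_A=\max\{h_{ij}:\ i\in A,\ j\in\V(i)\setminus A\}.
\]

\begin{theorem}\label{cuts}
For separable costs satisfying (A1)--(A4), \eqref{KO} holds if and only if $h_A$ is Osgood for every non-empty proper subset $A$ of $\I$.
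\end{theorem}
\begin{proof}
Replacing $h_{ij}$ by $h_{ij}(\cdot+\xi_j-\xi_i)-h_{ij}(\xi_j-\xi_i)$ shifts arguments and values by bounded amounts, and does not affect the condition. We may thus assume that $h_{ij}(0)=0$ and $F_i(x)=\sum_jh_{ij}(x_j-x_i)$. Let $h_*=\min_Ah_A$. We claim that, for some constant $C$ and all large $p$,
\begin{equation}\label{mincut}
h_*\Big(\frac p{N-1}\Big)-Cp\ \le\ \kappa(p)\ \le\ (N-1)h_*(p).
\end{equation}

For the upper bound, $x=-p\one_A$ has oscillation $p$ and satisfies $F(x)\le(N-1)h_A(p)$. We conclude with \eqref{D}.

For the lower bound, take $x$ with $\osc x=p$ and $F(x)\le\kappa(p)$. Two consecutive values of $x$ differ by at least $p/(N-1)$. Let $A$ be the set of nodes below this gap, and $(i,j)$ an edge achieving $h_A(p/(N-1))$. By convexity, the other terms of $F_i(x)$ add up to at least $-Cp$. This proves \eqref{mincut}.

By the upper bound, \eqref{KO} implies that each $h_A$ is Osgood. Conversely, if each $h_A$ is Osgood, then $h_A(p)/p\to\infty$ by convexity, and $1/h_*\le\sum_A1/h_A$ is integrable at infinity. The lower bound then gives \eqref{KO}.
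\end{proof}

For example, $\ell(\lambda)=\exp(\lambda^a)$ with $a>0$ gives $h(p)\sim p(\log p)^{1/a}$, which is Osgood exactly when $a<1$. If all the $h_{ij}$ are increasing, bounded from below and of order $p\log p$ at infinity, then Corollary \ref{time} and \eqref{mincut} show that $t_\varepsilon(R)$ is of order $\log\log R$.

\begin{remark}
Suppose that, of any two edge Hamiltonians, one is at most a constant times the other near $+\infty$. Then \eqref{KO} says that the Osgood edges form a strongly connected graph on $\I$. In general, \eqref{KO} can hold \emph{although no edge is Osgood}.

To see this, let $p_n=\exp(2^{n^2})$ and $\mu_n=\log p_{n+2}$. Let $f_0$ and $f_1$ be the sums of $\mu_n(p-p_n)_+$ over even and over odd $n\ge0$. If $n$ has parity $r$, then $f_r(p)\le2\mu_np$ on $[0,p_{n+2}]$, so $\int_{p_{n+1}}^{p_{n+2}}dp/f_r\ge1/4$. Neither function is Osgood. On the other hand, $\max(f_0,f_1)(p)\ge\mu_np/2$ for $p\ge2p_n$. The integral of $1/\max(f_0,f_1)$ over $[2p_n,2p_{n+1}]$ is therefore at most $2^{-2n-2}$.

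On a two-way cycle with $N\ge3$ nodes, put $f_0$ on the clockwise edges and $f_1$ on the others. Every set $A$ has outgoing edges of both kinds, so \eqref{KO} holds.
\end{remark}

\begin{remark}
For non-separable costs, testing the vectors $-p\one_A$ is not enough, and the stationary problem is really needed. Consider
\begin{align*}
F_1(x)&=(x_2-x_1)_+^2+(x_3-x_1)_+^2,\\
F_2(x)&=\sup_{\lambda\ge0}\big(\lambda(x_1-x_2)+\lambda^2(x_3-x_2)-\lambda^3\big),\\
F_3(x)&=(x_2-x_3)_+\log^2\big(e+(x_2-x_3)_+\big).
\end{align*}
These Hamiltonians come from costs satisfying (A1)--(A5). For every $A$, the function $\max_{i\in A}F_i(-p\one_A)$ is at least of order $p\log^2p$, and so is Osgood. Yet at $x=(0,-p,-p-p/\log p)$ all three coordinates of $F$ are $O(p\log p)$. Hence $\kappa(p)=O(p\log p)$, and \eqref{KO} fails.
\end{remark}

\section{A critical horizon when the agent cannot stand still}

Under (A5), the function $\Omega$ is finite either at all positive times or at none. We now show that this dichotomy and the necessity of \eqref{KO} can both fail without (A5). In the example, forced jumps towards a node of very low value pull the highest value down, and the solution bypasses the bottleneck.

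\begin{theorem}\label{crit}
For every $T^*>0$ there is a problem on three nodes, with separable costs satisfying (A1)--(A4) and (A6), such that
\[
\Omega(t)=\infty\ \text{ for }t<T^*,\qquad\Omega(t)<\infty\ \text{ for }t>T^* .
\]
For this problem the uniform expansion \eqref{unif} holds, and \eqref{KO} fails.
\end{theorem}
\begin{proof}
Define $p_0=4$, $\mu_n=e^{7p_n}$, $p_{n+1}=e^{\mu_n}$ and $s_n=e^{6p_n}$. The function $f(p)=\sum_{n\ge0}\mu_n(p-p_n)_+$ satisfies
\begin{equation}\label{f}
f(p)\le2\mu_np\quad(0\le p\le p_{n+1}),\qquad f(p)\ge\tfrac12\mu_np\quad(p\ge2p_n).
\end{equation}
We first study the system
\begin{align*}
\dot x_1&=(x_3-x_1)+(x_3-x_1)_+^2,\\
\dot x_2&=f(x_1-x_2)+(x_3-x_2)_+^2,\\
\dot x_3&=(x_2-x_3)_+^2 .
\end{align*}
Let $a=x_1-x_2$ and $b=x_1-x_3$. While $b\ge0$,
\begin{equation}\label{ab}
\dot a=-b-f(a)-(a-b)_+^2,\qquad\dot b=-b-(b-a)_+^2 .
\end{equation}

\emph{Step 1. If $\min(a,b)\le0$ at time $0$, then $\osc x(2)\le2$.}
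We normalize $\max(x_2,x_3)$ to $0$ at time $0$, so that $x\le0$ at all times. Since $x_2$ and $x_3$ are non-decreasing, one of them stays at $0$. The absolute value $d$ of the other satisfies $\dot d\le-d^2$, so $x_2,x_3\ge-1$ for $t\ge1$. From then on, $y=-1-x_1$ satisfies $\dot y\le-y^2$ whenever it is positive. Hence $x_1(2)\ge-2$.

\emph{Step 2. Every solution satisfies $\min(a,b)\le s_0$ at some time in $[0,5]$.}
Assume the contrary. By \eqref{ab}, $d=a-b$ satisfies $\dot d\le-d^2$ whenever it is positive, so $b\ge a-1$ on $[1,5]$. Also $\dot a\le-f(a)$. By \eqref{f}, for every $n$, the time that $a$ spends in $[2p_n,s_n]$ is at most $12p_n/\mu_n\le1/s_n$, and the time it spends in $[s_n,2p_{n+1}]$ is at most $2$.

Choose $n$ with $s_n\le a(1)<s_{n+1}$. Then $a(t_0)=s_n$ for some $t_0\in[1,4]$. At that time $b(t_0)\ge s_n/2$, and afterwards $a(t_0+1/s_n)\le2p_n$. Since $a>0$ and $b>1$, we have $\dot b\ge-2b^2$. Therefore $b(t_0+t)\ge(2t+2/s_n)^{-1}$ for $t\in[0,1]$. As $\dot a\le-b$, we get
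\[
a(t_0+1)\le2p_n-\int_{1/s_n}^1\frac{dt}{2t+2/s_n}\le2p_n-\frac12\log\frac{s_n}2=-p_n+\frac{\log2}2<0,
\]
a contradiction.

At the time given by Step 2, lowering $x_1$ by $s_0$ produces a point to which Step 1 applies. By non-expansiveness, $\Omega(7)\le2+2s_0$.

\emph{Step 3. We have $\Omega(1/4)=\infty$.}
Start from $x(0)=(p_{n+1},0,0)$, so that $a=b=p_{n+1}$. We claim that $a\le b\le2a$ as long as $a\ge5\mu_n$. In this region $a$ decreases, so $a\le p_{n+1}$. On the boundary $b=a$, we have $\dot b-\dot a=f(a)>0$. On the boundary $b=2a$, \eqref{ab} and \eqref{f} give
\[
\dot b-2\dot a=2a-a^2+2f(a)\le a(2+4\mu_n-a)<0 .
\]
This proves the claim. In the same region, $\dot a\ge-(2+2\mu_n)a\ge-3\mu_na$. Since $e^{\mu_n/4}>5\mu_n$, we obtain $a(1/4)\ge e^{\mu_n/4}$, which tends to infinity with $n$.

\emph{Step 4. Conclusion.}
As $\Omega$ is non-increasing, it has a critical time in $[1/4,7]$. To obtain (A6), replace each edge Hamiltonian $h$ at nodes $2$ and $3$ by $\log(e^{h(p)}+e^p)$. This function is convex and increasing. It differs from $h$ by a bounded amount, because $h(p)\ge p-4$. By Lemma \ref{comp}, the solutions change by at most a constant times $t$, uniformly in the initial value. The critical time is thus unchanged.

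Multiplying all the Hamiltonians by a positive constant rescales time, and moves the critical time to $T^*$. The Legendre transforms of the resulting edge Hamiltonians define separable costs satisfying (A1)--(A4). The last assertion follows from Theorem \ref{main}, since (iii) holds and (ii) does not.
\end{proof}

\begin{remark}
Give the agent in this example the additional option of standing still at every node, at zero cost. This replaces each $H(i,\cdot)$ by its positive part, so \eqref{KO} still fails, while (A5) now holds. By Theorem \ref{main}, $\Omega(t)$ becomes infinite for all $t$. Allowing the agent to wait can therefore destroy the uniform bound on the relative values at every horizon.
\end{remark}

\end{document}
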